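\documentclass[12pt,review]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}

\newtheorem{Def}{Definition}
\newtheorem{Remark}[Def]{Remark}
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Proposition}[Def]{Proposition}
\newcommand{\proof}{\noindent\textbf{Proof:}\ }
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Mon}{\mathcal{M}}

\begin{document}

\begin{frontmatter}

\title{Class-free confidence sets for dynamic poverty indexes under monotone income dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far ahead poverty can be forecast from two waves of a panel of $N$ independent households, when income follows a time-homogeneous Markov chain with an unknown stochastically monotone kernel. No income classes, smoothness or mixing are assumed. We construct a finite-sample confidence band for the income distribution $t$ waves ahead, and from it confidence sets for the headcount, income-gap, Gini and Sen indexes. If the future distributions have bounded density with respect to the initial one, the band has width $O(\sqrt{t/N})$ for all $t\le N^{1-\eta}$, where $\eta>0$ is any fixed number. This order is optimal even in a three-class model with one unknown parameter. In contrast, the transition-matrix forecast with any prespecified even number of equally likely classes has worst-case error at least of order $\min\{1,t/\sqrt N\}$ for large $t$ and $N$. Without monotonicity, no uniformly consistent forecast exists even for $t=2$.
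\end{abstract}

\end{frontmatter}

\section{Introduction}

Since \citet{sen1976}, poverty has been measured by combining its incidence, its depth and the inequality among the poor. Panel surveys later showed that households keep entering and leaving poverty \citep{bane1986}. Markov chains on a few income classes became the usual description of these movements \citep[see, e.g.,][]{mccall1971,formby2004}.

\citet{damico2018} joined the two themes by defining dynamic poverty indexes on top of such a chain. \citet{damico2020} added confidence sets, which describe the fluctuations of a finite economy when the parameters are known, and used a fitted chain to forecast poverty in Italy. In both papers the class of a household is all that matters for its future. This is a strong hypothesis. Class processes need not be Markov in the data \citep{shorrocks1976}, and grouping a Markov income process generally destroys the Markov property \citep{bulli2001}. One can work with a kernel on the whole income axis instead \citep{quah1997}, but a forecast then requires a high power of a nonparametrically estimated operator.

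A natural replacement for the class structure is stochastic monotonicity: a higher income today gives a stochastically higher income tomorrow \citep{daley1968}. The property is standard in mobility measurement \citep{conlisk1990,dardanoni1993}, follows from many economic models \citep{hopenhayn1992}, and can be tested \citep{lee2009}. The stability of a known monotone kernel is well studied \citep[recently by][]{kamihigashi2026}, and so is the estimation of a single step \citep{mosching2020,henzi2021}. We know of no result that gives the statistical cost of forecasting many steps in this model.

In this paper we determine that cost. First, from two waves of $N$ independent households, we build a confidence band for the income distribution at wave $t$. It is valid for every $N$, every $t$ and every time-homogeneous monotone kernel. Second, we bound its width under an overlap condition, namely that the future distributions have bounded density with respect to the initial one. The width is then of order $\sqrt{t/N}$ for all $t\le N^{1-\eta}$, with $\eta>0$ fixed, and it still tends to zero at horizons $N^{1-o(1)}$. A lower bound of the same order holds inside the three-class model of \citet{damico2020}. In this range, therefore, giving up the classes costs nothing in the rate. Third, we show that refining the classes is no substitute. With equally likely classes chosen in advance, the transition-matrix forecast loses a factor $\sqrt t$ in the worst case and breaks down at horizons of order $\sqrt N$.

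Our construction splices observed transitions into long synthetic histories. Splicing is used in microsimulation \citep{levell2016}. \citet{fonteneau2010} analysed it for Lipschitz control systems, using each transition at most once. \citet{lacki2020} join random walks recursively and learn how many continuations each vertex needs, on a known finite graph where any vertex can be sampled at will. We borrow these ideas. In our problem a history generally has no exact continuation in the data, and the new part of the argument is the control of the accumulated mismatches by monotonicity and overlap alone.

Section 2 presents the model, the confidence sets and their optimality. Section 3 compares them with transition-matrix forecasts, and Section 4 concludes. The Appendix contains the proofs.

\section{The monotone model and confidence sets for future poverty indexes}

Let $Y_h(s)\ge0$ be the income of household $h$ at wave $s=0,1,2,\dots$, and let $y_p>0$ be the poverty line. We observe $(Y_h(0),Y_h(1))$ for $h=1,\dots,N$ and fix a horizon $t\ge1$. We consider three assumptions.

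\medskip
\noindent$\mathbf{B1}$: the processes $Y_h$ are independent time-homogeneous Markov chains with a common initial law $\lambda$ and a common kernel $P$, both unknown.

\noindent$\mathbf{B2}$ (monotonicity): $x\mapsto P(x,(y,\infty))$ is non-decreasing for every $y$.

\noindent$\mathbf{B3}$ (overlap): for some $\kappa\ge1$, we have $\lambda P^s\le\kappa\lambda$ as measures for all $s\le t$.
\medskip

Assumption $\mathbf{B3}$ keeps the population in income ranges about which the panel is informative. It will be used for the size of the confidence sets, not for their coverage. Let $F_t$ be the distribution function of $\lambda P^t$.

\begin{Def}
Given a distribution function $F$ on $[0,\infty)$, let $Y,Y'$ be independent draws from $F$ conditioned on $[0,y_p]$. The headcount ratio, the income-gap ratio, the Gini index among the poor and the Sen index are
\[
\mathbb H=F(y_p),\qquad \mathbb I=1-\frac{\Ex Y}{y_p},\qquad \mathbb G=\frac{\Ex|Y-Y'|}{2\Ex Y},\qquad \mathbb S=\mathbb H\,[\mathbb I+(1-\mathbb I)\mathbb G].
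\]
We set $\mathbb S=0$ if $\mathbb H=0$, and $\mathbb S=\mathbb H$ if $\mathbb I=1$. The dynamic indexes $\mathbb H_\infty(t)$, $\mathbb I_\infty(t)$, $\mathbb G_\infty(t)$, $\mathbb S_\infty(t)$ are the values at $F=F_t$.
\end{Def}

\begin{Remark}\label{rem:class}
At equally spaced dates, the model of \citet{damico2020} corresponds to $\lambda=\sum_i\mu_i\rho_i$ and $P(x,\cdot)=\sum_jp_{ij}\rho_j$ for $x$ in class $i$, where $\rho_j$ is the income law within class $j$. It satisfies $\mathbf{B2}$ when the rows of $(p_{ij})$ are stochastically increasing. If all $\mu_i>0$, it satisfies $\mathbf{B3}$ with $\kappa=1/\min_i\mu_i$.
\end{Remark}

Two lemmas prepare the main result. The first reduces the four indexes to the distribution function.

\begin{Lemma}\label{lem:index}
Let $\sup_y|F(y)-\tilde F(y)|\le w$, and mark the indexes of $\tilde F$ with a tilde. Whenever the quantities are defined,
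\[
|\mathbb H-\tilde{\mathbb H}|\le w,\qquad |\mathbb I-\tilde{\mathbb I}|\le\frac{2w}{\mathbb H},\qquad |\mathbb G-\tilde{\mathbb G}|\le\frac{4w}{\mathbb H(1-\mathbb I)},\qquad |\mathbb S-\tilde{\mathbb S}|\le2w.
\]
\end{Lemma}
\proof See Appendix.

To motivate the second lemma, we describe the construction informally. A synthetic history is extended by finding an unused household whose first income is slightly above the current income of the history, and adopting its second income. By $\mathbf{B2}$, such histories are stochastically richer than true ones. Matching from below gives poorer ones, and the two together bracket $F_t$.

If $N/t$ households are reserved for each step, each match is off by about $t/N$ in rank. The errors can then add up to $t^2/N$, which is useless beyond $t=\sqrt N$. We therefore work in $r$ rounds, each of which joins about $t^{1/r}$ pieces made in the previous round. The obstacle is that small mismatches may push many histories into the same narrow income range and exhaust the supply there, although the true distribution obeys $\mathbf{B3}$. Spreading the histories out at every step would create larger mismatches. The next lemma finds distributions that stay flat and yet almost follow the dynamics.

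On a totally ordered space, let $\Mon$ be the set of non-decreasing functions with values in $[0,1]$. A kernel $T$ is \emph{monotone} if $Tf\in\Mon$ for all $f\in\Mon$. For measures of equal mass put
\[
\|\sigma-\sigma'\|=\sup_{f\in\Mon}|\sigma f-\sigma'f|.
\]
This is the Kolmogorov distance, and monotone kernels do not increase it.

Fix integers $L\ge2$ and $r\ge1$, let $M=L^r$, and let $K$ be a positive multiple of $M$. We consider kernels on $\{1,\dots,K+1\}$ for which $K+1$ is absorbing, and write $\one$ for the counting measure on $\{1,\dots,K\}$. For $1\le i\le r$, cut $\{1,\dots,K\}$ into consecutive blocks of length $L^i$, and let $S_i$ move each point to a uniform point of its block.

Given kernels $T_1,\dots,T_s$ with $s<M$, write $T_{(l,k]}=T_{l+1}\cdots T_k$, an empty product being the identity. For $0\le k\le s$ put $k_i=L^i\lfloor k/L^i\rfloor$, so that $k_r=0$ and $k_0=k$, and define
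\begin{equation}\label{eq:x}
x_k=\one\,T_{(k_r,k_{r-1}]}S_r\,T_{(k_{r-1},k_{r-2}]}S_{r-1}\cdots T_{(k_1,k_0]}S_1 .
\end{equation}
Each $x_k$ contains only $r$ averagings, one for each digit of $k$ in base $L$. The digit schedule is similar to that of \citet{bentley1980} for data structures.

\begin{Lemma}\label{lem:flat}
Suppose that the $T_k$ are monotone and that, for some $A\ge1$,
\begin{equation}\label{eq:O}
(\one T_{(l,k]})(J)\le A\,(|J|+k-l)
\end{equation}
for all $0\le l\le k\le s$ and all intervals $J\subset\{1,\dots,K\}$. Put $D=(2A)^r$. Then $x_0=\one$, $x_k(a)\le D$ for all $k\le s$ and $a\le K$, and
\[
\sum_{k=1}^s\|x_{k-1}T_k-x_k\|\le4rLMD.
\]
\end{Lemma}
\proof See Appendix.

Condition (\ref{eq:O}) allows a mass of order $M$ to gather at one point. The lemma prevents this at an average cost per step proportional to $L=M^{1/r}$. We can now state the main result.

\begin{Proposition}\label{prop:main}
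For all $N,t\ge1$ and $\alpha\in(0,1)$ there are functions $\underline F,\overline F$, computed from the data, $t$, $\alpha$ and auxiliary random numbers only, with the following properties.
\begin{enumerate}
\item[i)] Under $\mathbf{B1}$--$\mathbf{B2}$,
\[
\Prob\big(\underline F(y)\le F_t(y)\le\overline F(y)\text{ for all }y\big)\ge1-\alpha.
\]
\item[ii)] Under $\mathbf{B1}$--$\mathbf{B3}$, with probability at least $1-\alpha$ the band contains $F_t$ and its width $w=\sup_y(\overline F(y)-\underline F(y))$ satisfies
\begin{equation}\label{eq:width}
w\le\min_{r\in\{1,2,\dots\}}\,(2\kappa)^{Cr^2}\left\{\sqrt{\frac{t\log(2/\alpha)}{N}}+\frac{t^{1+6/r}\log(2N/\alpha)}{N}\right\},
\end{equation}
where $C$ is an absolute constant.
\item[iii)] For every $\eta\in(0,1)$, the right side of (\ref{eq:width}) is at most
\[
C(\eta,\kappa,\alpha)\sqrt{t/N}\qquad\text{for all }t\le N^{1-\eta}.
\]
For fixed $\kappa$ and $\alpha$ and a suitable $C(\kappa)$, it tends to zero as $N\to\infty$, uniformly over $t\le N\exp\{-C(\kappa)(\log N)^{2/3}\}$.
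\end{enumerate}
\end{Proposition}
\proof See Appendix.

The confidence set for an index is the smallest interval containing its values over all distribution functions in the band. These sets have simultaneous level $1-\alpha$ for the four indexes and all poverty lines. When the band covers, Lemma \ref{lem:index} bounds their lengths, in the order $\mathbb H,\mathbb I,\mathbb G,\mathbb S$, by
\[
2w,\qquad \frac{4w}{\mathbb H_\infty(t)},\qquad \frac{8w}{\mathbb H_\infty(t)(1-\mathbb I_\infty(t))},\qquad 4w .
\]

The next result shows that the rate cannot be improved and that $\mathbf{B2}$ cannot be dropped. Randomised procedures are allowed in both parts.

\begin{Proposition}\label{prop:lower}
Let $N,t\ge1$.
\begin{enumerate}
\item[i)] There are two three-class models, satisfying $\mathbf{B1}$--$\mathbf{B3}$ with $\kappa=3/2$ and differing in one parameter, with the following property. For each of the four indexes at wave $t$, any interval with coverage at least $7/8$ in both models has length at least
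\[
\tfrac1{576}\min\{1,\sqrt{t/N}\}
\]
with probability at least $1/2$ in each of them.
\item[ii)] For every estimator of $\mathbb H_\infty(2)$ there is a model, satisfying $\mathbf{B1}$ and $\mathbf{B3}$ with horizon $2$ and $\kappa=2$, in which its error is at least $1/6$ with probability at least $1/3$.
\end{enumerate}
\end{Proposition}
\proof See Appendix.

Thus, for fixed $\eta$, $\kappa\ge3/2$ and $\alpha\le1/8$, the minimax length of a confidence interval for the headcount ratio or the Sen index is of order $\sqrt{t/N}$ throughout $1\le t\le N^{1-\eta}$. The same holds for the other two indexes over the models with $\mathbb H_\infty(t)(1-\mathbb I_\infty(t))\ge c$, for any fixed $c\in(0,1/3]$. No uniformly consistent forecast exists when $t$ is of order $N$.

\begin{Remark}
Using level $\alpha/t$ at each date gives a band for the whole path $F_1,\dots,F_t$. One can also cover the random indexes of a finite economy, which are the object of \citet{damico2020}. For $N'$ independent agents following the same chain, widen the band on each side by $\sqrt{\log(2/\alpha)/(2N')}$. By inequality (\ref{eq:dkw}) below, it then contains their empirical distribution function at wave $t$ with probability at least $1-2\alpha$.
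\end{Remark}

\section{Application to transition-matrix forecasts}

For Italian households observed every two years, \citet{damico2020} report the estimates
\[
\hat{\mathbf P}=\begin{pmatrix}0.37&0.38&0.25\\0.11&0.38&0.51\\0.01&0.03&0.96\end{pmatrix},\qquad \hat\mu'=(0.050,\,0.068,\,0.882).
\]
The cumulative rows $(0.37,0.75)$, $(0.11,0.49)$ and $(0.01,0.04)$ decrease, so the fitted model satisfies $\mathbf{B2}$. Multiplication by $\hat{\mathbf P}$ preserves the set of probability vectors bounded by $(0.05,0.08,1)$, and $\hat\mu'$ lies in this set. Hence $\mathbf{B3}$ holds at every horizon with $\kappa=1.2$. This checks the fitted model, and is not a test on the household data.

If the class structure is in doubt, the obvious remedy is to use more classes as the sample grows. We examine this remedy under favourable conditions. Let $\lambda$ be uniform on $(0,1]$ and known, and let $y_p=1/2$. Take the classes $((a-1)/K,a/K]$ with $K$ even, so that the poverty line is a class boundary. Let $\hat{\mathbf P}_K$ be the matrix of observed transition frequencies, an empty class being treated as absorbing. The forecast of the headcount ratio is
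\[
\hat{\mathbb H}_K(t)=\frac1K\sum_{a=1}^K\sum_{b=1}^{K/2}(\hat{\mathbf P}_K^{\,t})_{ab}.
\]

\begin{Proposition}\label{prop:class}
There are absolute constants $c,t_0>0$ with the following property. For all $N,t\ge t_0$ and every even $K$, there is a kernel satisfying $\mathbf{B2}$ and $\mathbf{B3}$ with $\kappa=2$ for which, under $\mathbf{B1}$,
\[
\Prob\Big(|\hat{\mathbb H}_K(t)-\mathbb H_\infty(t)|\ge c\min\{1,t/\sqrt N\}\Big)\ge\frac12 .
\]
\end{Proposition}
\proof See Appendix.

With few classes, the forecast forgets the position of a household within its class, and this can create a spurious drift of order $1/K$ per wave. With many classes, rare moves are poorly estimated, and raising the matrix to the power $t$ turns the noise into a bias. For any prespecified $K$, the method therefore needs at least of order $t^2$ households in the worst case to reach a small fixed error. By Propositions \ref{prop:main} and \ref{prop:lower}, the necessary and sufficient number under $\mathbf{B1}$--$\mathbf{B3}$ is $t^{1+o(1)}$.

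\section{Conclusion}

For independent households with a common monotone Markov kernel, two waves give finite-sample confidence sets for the poverty indexes at any later wave. Under bounded overlap, and for horizons up to $N^{1-\eta}$, these sets shrink at the best rate available in a parametric three-class model.

The result concerns rates. The constants in our construction are far too large for it to be informative at ordinary survey sizes, and a practical version remains to be found. We also leave open the exact rate at horizons $N^{1-o(1)}$ and the best dependence on $\kappa$.

\appendix
\section{Mathematical Proofs}

We use two standard inequalities. If $X$ is binomial, $\Ex X\le\mu$ and $0<x\le\mu$, Bernstein's inequality gives, for each sign,
\begin{equation}\label{eq:bern}
\Prob\big(\pm(X-\Ex X)\ge x\big)\le e^{-x^2/(3\mu)}.
\end{equation}
If $\hat F$ is the empirical distribution function of $n$ independent draws from $F$, then \citep{massart1990}
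\begin{equation}\label{eq:dkw}
\Prob\big(\sup\nolimits_y|\hat F(y)-F(y)|>\varepsilon\big)\le2e^{-2n\varepsilon^2}.
\end{equation}

\bigskip
\noindent{\em Proof of Lemma \ref{lem:index}}

The income of a poor household has distribution function $\varphi=F/\mathbb H$ on $[0,y_p]$. Its mean is $\int(1-\varphi)$ and its mean absolute difference is $2\int\varphi(1-\varphi)$, with all integrals over $[0,y_p]$. Therefore
\[
\mathbb I=\frac1{y_p}\int\varphi,\qquad (1-\mathbb I)\mathbb G=\frac1{y_p}\int\varphi(1-\varphi),\qquad \mathbb S=\frac1{y_p}\int\Big(2F-\frac{F^2}{\mathbb H}\Big).
\]
The bound for $\mathbb H$ is immediate. Since $\mathbb H(\varphi-\tilde\varphi)=F-\tilde F+\tilde\varphi(\tilde{\mathbb H}-\mathbb H)$, we have $|\varphi-\tilde\varphi|\le2w/\mathbb H$. So $\mathbb I$ and $(1-\mathbb I)\mathbb G$ each change by at most $2w/\mathbb H$. As $0\le\tilde{\mathbb G}\le1$, it follows that $(1-\mathbb I)|\mathbb G-\tilde{\mathbb G}|\le4w/\mathbb H$. Finally, on the convex set $0\le a\le h$, the function $2a-a^2/h$ has non-negative partial derivatives with sum $2-2a/h+a^2/h^2\le2$, and it extends continuously to the origin. This gives the bound for $\mathbb S$. \hfill$\square$

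\bigskip
\noindent{\em Proof of Lemma \ref{lem:flat}}

Each $S_i$ preserves $\one$, so $x_0=\one$. If a measure $\sigma$ gives mass at most $\gamma L^i$ to every block of $S_i$, then
\begin{equation}\label{eq:S}
(\sigma S_i)(a)\le\gamma\quad(a\le K),\qquad \|\sigma S_i-\sigma\|\le\gamma L^i .
\end{equation}
The second inequality holds because at most one block can move mass across a given threshold.

Fix $k$. Put $\sigma_r=\one$ and $\sigma_{i-1}=\sigma_iT_{(k_i,k_{i-1}]}S_i$, so that $\sigma_0=x_k$. We claim that
\begin{equation}\label{eq:sigma}
\sigma_i(a)\le(2A)^{r-i}\qquad(a\le K).
\end{equation}
This is true for $i=r$. Suppose it holds for some $i\ge1$. Since $K+1$ is absorbing and $k_{i-1}-k_i<L^i$, condition (\ref{eq:O}) shows that $\sigma_iT_{(k_i,k_{i-1}]}$ gives mass at most $(2A)^{r-i+1}L^i$ to each block of $S_i$. Then (\ref{eq:S}) gives the claim for $i-1$. In particular $x_k(a)\le D$.

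The second part of (\ref{eq:S}), followed by the monotone kernel $T_{(k_{i-1},k]}$, gives
\[
\|\sigma_{i-1}T_{(k_{i-1},k]}-\sigma_iT_{(k_i,k]}\|\le DL^i .
\]
Summing these inequalities, we obtain
\begin{equation}\label{eq:tail}
\|x_k-\sigma_iT_{(k_i,k]}\|\le2DL^i\qquad(1\le i\le r).
\end{equation}

Now let $k\ge1$, and let $i$ be the least index such that $L^i$ does not divide $k$. Then $1\le i\le r$, and $k_j=(k-1)_j$ for all $j\ge i$. So $k$ and $k-1$ have the same $\sigma_i$. Applying (\ref{eq:tail}) to both, and using that $T_k$ is monotone, we get $\|x_{k-1}T_k-x_k\|\le4DL^i$. A given $i$ occurs only for multiples of $L^{i-1}$, hence at most $M/L^{i-1}$ times. Summing over $i$ gives $4rLMD$. \hfill$\square$

\bigskip
\noindent{\em Proof of Proposition \ref{prop:main}}

We break ties by attaching an independent uniform number to every income. The state space becomes $E=[0,\infty)\times[0,1]$ with the lexicographic order, and we keep the names $\lambda$ and $P$. The new kernel is monotone, because integrating the uniform coordinate out of a non-decreasing function leaves a non-decreasing function of income. Assumption $\mathbf{B3}$ is preserved. If $X\sim\lambda$, the rank $\lambda\{x:x\le X\}$ is now uniform on $[0,1]$. We also add a largest state $\infty$, absorbing for $P$, with income $+\infty$.

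A \emph{majorant of length $u$} is a monotone kernel $Q$ on $E\cup\{\infty\}$ such that $Qf\ge P^uf$ pointwise for all $f\in\Mon$. Its \emph{defect} is $\|\lambda Q-\lambda P^u\|$. A \emph{pool} for $Q$ is a family of independent pairs with law $\lambda(dx)Q(x,dy)$. The following lemma describes one splicing operation.

\begin{Lemma}\label{lem:splice}
Assume $\mathbf{B2}$. Let $\kappa,r,\ell\ge1$ and $L\ge2$ be integers, $M=L^r$ and $D=(24\kappa)^r$. Let $K$ be a positive multiple of $M$, and let $n\ge768(DM)^4\ell K$ be an integer. There is a randomised procedure, depending only on these numbers, with the following properties. Its input consists of $q\le M$ independent pools of size $4n$, for majorants $Q_1,\dots,Q_q$ of lengths $u_1,\dots,u_q$. Put $u=u_1+\dots+u_q$.
\begin{enumerate}
\item[a)] On an enlarged probability space there are a $\sigma$-field $\mathcal G$, a $\mathcal G$-measurable majorant $Q'$ of length $u$, and $\lfloor n/(32D)\rfloor$ pairs which, given $\mathcal G$, form a pool for $Q'$. The procedure either aborts or returns these pairs.
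\item[b)] Suppose that $\mathbf{B3}$ holds with constant $\kappa$, that $u\le t$, and that every $Q_k$ has defect at most $1/K$. Then, with probability at least $1-ne^{-\ell}$, the procedure does not abort and $Q'$ has defect at most $2LMD^2/K$.
\end{enumerate}
\end{Lemma}

\noindent{\em Proof of Lemma \ref{lem:splice}.} Split each pool into four parts of size $n$. Steps 1--3 define the procedure, Step 4 proves a), and Steps 5--7 prove b).

\medskip
{\em Step 1: cells and stacks.} Sort the first coordinates in the first part of pool 1. For $1\le a<K$, let $z_a$ be the one of rank $\lfloor a(n+1)/K\rfloor$. These points cut $E$ into consecutive cells $E_1,\dots,E_K$, with $z_a$ the largest point of $E_a$ for $a<K$. Almost surely all these cells have positive $\lambda$-mass. Put $E_{K+1}=\{\infty\}$ and $z_K=z_{K+1}=\infty$, and let $[x]$ be the index of the cell containing $x$.

Let $\lambda_a=\lambda(\cdot\mid E_a)$ for $a\le K$, and $\lambda_{K+1}=\lambda_{K+2}=\delta_\infty$. Define
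\[
T_k(a,b)=(\lambda_{a+1}Q_k)(E_b),\qquad 1\le a,b\le K+1 .
\]
These kernels are monotone, and they send $K$ and $K+1$ to $K+1$.

For $a<K$, the \emph{training stack} $(k,a)$ lists the values $[y]$ over the pairs $(x,y)$ in the second part of pool $k$ with $x\in E_{a+1}$, in their original order. The \emph{production stack} $(k,a)$ is formed in the same way from the third part. Given the cells and the stack lengths, all entries are independent, and those of a stack $(k,a)$ have law $T_k(a,\cdot)$.

For the analysis, we prolong every stack by infinitely many fictitious independent entries with the same law. A $T_k$-step from $a<K$ is made by reading the next unread entry of stack $(k,a)$. Walks generated one after another in this way are independent and have the prescribed transition laws. All objects below are defined with the prolonged stacks. The actual procedure aborts when it first needs a fictitious entry.

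\medskip
{\em Step 2: capacities.} For $0\le l\le k<q$, let $x_{l,k}$ be the measure (\ref{eq:x}) with index $k-l$, formed from the sequence $T_{l+1},\dots,T_{q-1}$. Put
\[
p_k=x_{0,k}+\frac1M\sum_{l=1}^kx_{l,k}\quad(0\le k<q),\qquad g_k=p_{k-1}T_k\quad(1\le k<q).
\]
There are at most $M^2$ measures of the forms $x_{l,k}$ and $x_{l,k-1}T_k$. Each is $K$ times the law of the endpoint of a walk that starts uniformly on $\{1,\dots,K\}$ and uses each $T_j$ at most once. Its other steps are of type $S_i$ and need no data.

Let $D'=12\kappa DM$. Estimate each of these measures by $K$ times the empirical law of $m=\lfloor n/(8D')\rfloor$ such endpoints. Use the training stacks, rewinding them for each new measure. Taking the same linear combinations as above gives estimates $\hat p_k$ and $\hat g_k$. For $a\le K$ and $1\le k<q$ set
\[
b_k(a)=\hat g_k(a)+\frac1{4M},\qquad c_k(a)=\Big(\hat p_k(a)-\frac1{4M}\Big)^+,
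\]
and put $b_k(K+1)=0$. We regard $b_k$ as the inflow to the cells and $c_k$ as their capacity.

\medskip
{\em Step 3: redirection and output.} For each $1\le k<q$, pass excess inflow upwards by the usual queueing recursion
\[
o_0=0,\qquad o_a=\big(o_{a-1}+b_k(a)-c_k(a)\big)^+\quad(1\le a\le K).
\]
Put $b_k'(a)=b_k(a)+o_{a-1}-o_a$ for $a\le K$, and $b_k'(K+1)=o_K$. Then $0\le b_k'(a)\le c_k(a)$ for $a\le K$, and the cumulative mass of $b_k'$ up to $a$ equals that of $b_k$ minus $o_a$.

Let $R_k$ be the kernel of the quantile coupling from $b_k$ to $b_k'$, with $K+1$ absorbing. It is monotone, it never moves a point down, and $b_kR_k=b_k'$. For non-decreasing $v$ with values in $[0,1]$,
\begin{equation}\label{eq:flux}
b_k(R_kv-v)=\sum_{a=1}^Ko_a\big(v(a+1)-v(a)\big)\le\max_ao_a=\max_J\big(b_k(J)-c_k(J)\big)^+,
\end{equation}
where $J$ ranges over the intervals of $\{1,\dots,K\}$. Let $R_q$ be the identity.

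Define $Q'(x,\cdot)$ as the law of $z_a$, where $a$ is drawn from $(T_1R_1\cdots T_qR_q)([x],\cdot)$. Take $\lfloor n/(32D)\rfloor$ first coordinates $X$ from the fourth part of pool 1. From each $[X]$ run this walk with the production stacks, and output the pair $(X,z_a)$. Let $\mathcal G$ be generated by the cells, the training stacks and the random numbers used in Step 2. Then $Q'$ is $\mathcal G$-measurable, and given $\mathcal G$ the output is a pool for $Q'$.

\medskip
{\em Step 4: $Q'$ is a majorant.} It is a composition of monotone kernels, hence monotone. For $f\in\Mon$ write $f^*(a)=f(z_a)$ and $\bar f(x)=f^*([x])$. Then $\bar f\in\Mon$ and $\bar f\ge f$. For $a<K$,
\begin{equation}\label{eq:dom}
T_kf^*(a)=\lambda_{a+1}Q_k\bar f\ \ge\ \lambda_{a+1}P^{u_k}f\ \ge\ (P^{u_k}f)^*(a),
\end{equation}
because $E_{a+1}$ lies above $z_a$. For $a\ge K$, both ends of (\ref{eq:dom}) equal $f(\infty)$.

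Put $v_k=(P^{u_{k+1}+\dots+u_q}f)^*$ for $0\le k\le q$. Then $T_kv_k\ge v_{k-1}$ and $R_kv_k\ge v_k$. Hence $Q'f(x)\ge v_0([x])\ge P^uf(x)$, which proves a).

\medskip
{\em Step 5: consequences of overlap.} Assume the hypotheses of b), and suppose that
\begin{equation}\label{eq:cells}
\frac1{2K}\le\lambda(E_a)\le\frac2K\qquad(1\le a\le K).
\end{equation}
Then $\sum_{a\le K}\lambda_a\le2K\lambda$. Also $\lambda(\bar f-f)\le2/K$ for $f\in\Mon$, because the increments of $f$ over the cells add up to at most one.

Let $U(x,\cdot)=\lambda_{[x]+1}$. This kernel is monotone. For $f\in\Mon$ it satisfies $Uf\ge f$ and
\[
\lambda(Uf-f)=\sum_{a\le K}\lambda(E_a)(\lambda_{a+1}f-\lambda_af)\le2/K.
\]
So $\bar Q_k=UQ_k$ is a majorant of length $u_k$ with defect at most $3/K$, and $\bar Q_k(x,E_b)=T_k([x],b)$. For $f\in\Mon$ we have
\[
\lambda\bar Q_{(l,k]}f-\lambda P^{u_{l+1}+\dots+u_k}f=\sum_{j=l+1}^k\lambda P^{u_{l+1}+\dots+u_{j-1}}\,(\bar Q_j-P^{u_j})\,\bar Q_{(j,k]}f .
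\]
The function $(\bar Q_j-P^{u_j})\bar Q_{(j,k]}f$ is non-negative and has $\lambda$-integral at most $3/K$. By $\mathbf{B3}$, each term of the sum lies in $[0,3\kappa/K]$. The indicator of a union of consecutive cells is a difference of two members of $\Mon$. Therefore, for an interval $J\subset\{1,\dots,K\}$,
\[
(\one T_{(l,k]})(J)\le2K\,(\lambda\bar Q_{(l,k]})\Big(\bigcup_{a\in J}E_a\Big)\le2K\Big(\frac{2\kappa|J|}K+\frac{6\kappa(k-l)}K\Big).
\]
Thus (\ref{eq:O}) holds with $A=12\kappa$, and Lemma \ref{lem:flat} applies with our value of $D$.

It follows that $p_k(a)\le2D$ for $a\le K$. Put
\[
e_{l,k}=\|x_{l,k-1}T_k-x_{l,k}\|,\qquad \delta_k=2e_{0,k}+\frac2M\sum_{l=1}^{k-1}e_{l,k}.
\]
Compare $g_k$ and $p_k$ term by term. The measure $p_k$ has the additional term $x_{k,k}/M=\one/M$, so
\begin{equation}\label{eq:slack}
g_k(J)\le p_k(J)-\frac{|J|}M+\delta_k,\qquad \sum_{k=1}^{q-1}\delta_k\le16rLMD .
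\end{equation}

We also need the total gap in (\ref{eq:dom}). For $f\in\Mon$ and $h=P^{u_k}f$,
\begin{align}
\one(T_kf^*-h^*)&=\sum_{a<K}\Big\{\lambda_{a+1}(Q_k-P^{u_k})\bar f+\lambda_{a+1}P^{u_k}(\bar f-f)+\big(\lambda_{a+1}h-h(z_a)\big)\Big\}\nonumber\\
&\le2K\cdot\frac1K+2K\kappa\cdot\frac2K+1\ \le\ 7\kappa.\label{eq:gap}
\end{align}
The three bounds use, in turn, the defect of $Q_k$, assumption $\mathbf{B3}$, and $\lambda_{a+1}h\le h(z_{a+1})$.

\medskip
{\em Step 6: the defect.} Suppose in addition that
\begin{equation}\label{eq:train}
\text{every estimate of $x_{l,k}(a)$ or $(x_{l,k-1}T_k)(a)$, $a\le K$, has error at most }\frac1{8M}.
\end{equation}
Then $\hat p_k$ and $\hat g_k$ have errors at most $1/(4M)$. So, on $\{1,\dots,K\}$,
\[
g_k\le b_k\le g_k+\frac1{2M},\qquad p_k-\frac1{2M}\le c_k\le p_k .
\]
The term $|J|/M$ in (\ref{eq:slack}) absorbs these errors, and we get $b_k(J)-c_k(J)\le\delta_k$ for every interval $J$.

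Let $\nu_0(a)=\lambda(E_a)$ and $\nu_k=\nu_{k-1}T_kR_k$. We claim that, on $\{1,\dots,K\}$,
\begin{equation}\label{eq:load}
\nu_k\le\frac2Kp_k\le\frac{4D}K\quad(0\le k<q),\qquad \nu_{k-1}T_k\le\frac2Kb_k\quad(1\le k<q).
\end{equation}
For $k=0$ this follows from (\ref{eq:cells}) and $p_0=\one$. If the first bound holds for $k-1$, then, since $K+1$ is absorbing,
\[
\nu_{k-1}T_k\le\frac2Kg_k\le\frac2Kb_k,\qquad\text{and so}\qquad \nu_k\le\frac2Kb_k'\le\frac2Kc_k\le\frac2Kp_k .
\]
This proves the claim.

With $v_k$ as in Step 4, we have $\lambda Q'f=\nu_qv_q$. Telescoping gives
\[
\lambda Q'f-\lambda P^uf=(\nu_0v_0-\lambda P^uf)+\sum_{k=1}^q\nu_{k-1}(T_kv_k-v_{k-1})+\sum_{k=1}^{q-1}\nu_{k-1}T_k(R_kv_k-v_k).
\]
The first term is at most $2/K$. The functions integrated in the two sums are non-negative and vanish at $K+1$. By (\ref{eq:gap}) and (\ref{eq:load}), the first sum is at most $28\kappa MD/K$. By (\ref{eq:flux}), (\ref{eq:slack}) and (\ref{eq:load}), the second is at most $32rLMD/K$. Since $L\ge2$ and $D\ge24\kappa r$, the defect of $Q'$ is at most $47\kappa rLMD/K\le2LMD^2/K$.

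\medskip
{\em Step 7: probabilities.} All the bounds below come from (\ref{eq:bern}). Note that $e^{-n/(24K)}\le e^{-\ell}$.

The mass $\lambda(E_a)$ is distributed as the $j$th smallest of $n$ uniform variables, for some $j$ with $3n/(4K)\le j\le n/K+1$. The two possible violations of (\ref{eq:cells}) therefore have probabilities at most
\[
\Prob\Big(\mathrm{Bin}\big(n,\tfrac1{2K}\big)\ge\tfrac{3n}{4K}\Big)\qquad\text{and}\qquad\Prob\Big(\mathrm{Bin}\big(n,\tfrac2K\big)\le\tfrac nK\Big).
\]
Each is at most $e^{-n/(24K)}$. From now on we condition on cells satisfying (\ref{eq:cells}).

A given stack has fewer than $n/(4K)$ genuine entries with probability at most $e^{-n/(24K)}$. There are at most $2MK$ stacks.

By (\ref{eq:sigma}) and (\ref{eq:O}), at every stage a training walk is at a given $a\le K$ with probability at most $DAM/K=D'/K$. The number of entries read from one stack while estimating one measure is thus binomial with mean at most $n/(8K)$. It exceeds $n/(4K)$ with probability at most $e^{-n/(24K)}$. There are at most $M^3K$ such events.

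For (\ref{eq:train}), apply (\ref{eq:bern}) with $\mu=mD'/K$ and $x=m/(8MK)$. Since $m\ge n/(16D')$ and $D'\le D^2M/2$,
\[
\frac{x^2}{3\mu}=\frac m{192M^2D'K}\ge\frac n{768(DM)^4K}\ge\ell.
\]
Counting both signs, there are at most $2M^2K$ such events.

Finally, condition on $\mathcal G$ and suppose that (\ref{eq:train}) holds. By (\ref{eq:load}), the number of entries read from a production stack is binomial with mean at most $n/(8K)$. It exceeds $n/(4K)$ with probability at most $e^{-n/(24K)}$, and there are at most $MK$ production stacks.

Altogether we have listed at most $3M^3K\le n$ events, each of probability at most $e^{-\ell}$. If none occurs, no fictitious entry is read and Step 6 applies. This proves Lemma \ref{lem:splice}. \hfill$\square$

\medskip
{\em The recursion.} Fix integers $\kappa,r\ge1$, for now only as tuning parameters, and let $\beta=\alpha2^{-\kappa-r-2}$. Put
\[
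L=\lfloor t^{1/r^2}\rfloor+1,\qquad M=L^r,\qquad D=(24\kappa)^r,\qquad \Gamma=6LMD^2,
\]
\[
\ell=\lceil\log(2rN/\beta)\rceil,\qquad W=768(DM)^4\ell,\qquad K_r=\Big\lfloor\frac N{16MW\Gamma^r}\Big\rfloor .
\]
Then $t<M^r\le2^{r^2}t$ and $\Gamma\ge256MD$. If $K_r=0$, set $\underline F_{\kappa,r}=0$. Otherwise define, for $0\le j\le r$,
\[
K_j=K_r\Gamma^{r-j},\qquad N_j=\Big\lfloor\frac N{2(256MD)^j}\Big\rfloor,\qquad n_j=\Big\lfloor\frac{N_j}{8M}\Big\rfloor .
\]
For $j<r$, the number $K_j$ is a multiple of $M$, we have $n_j\ge WK_j$, and $\lfloor n_j/(32D)\rfloor=N_{j+1}$.

Write $t=\sum_{j<r}a_jM^j$ with $0\le a_j<M$. At level $j$ we hold a \emph{remainder pool} for a majorant of length $\sum_{i<j}a_iM^i$. If $M^j\le t$, we also hold a \emph{full pool} for a majorant of length $M^j$. Each has size $N_j$.

At level $0$, the full pool consists of $N_0$ observed pairs, with kernel $P$. The remainder pool consists of the pairs $(Y_h(0),Y_h(0))$ of $N_0$ other households, with the identity kernel. Both defects are zero.

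To pass to level $j+1$, we use Lemma \ref{lem:splice} with $n=n_j$ and $K=K_j$. Cut the full pool, if there is one, into $2M$ disjoint pools of size $4n_j$. Splice $4n_j$ remainder pairs with $a_j$ of these pools to get the new remainder pool. This is possible because $a_j>0$ implies $M^j\le t$. If $M^{j+1}\le t$, splice $M$ of the other pools to get the new full pool.

The two operations use disjoint data and independent randomisation. So, by part a) and induction, the pools at each level are independent pools for their majorants, conditionally on all the $\sigma$-fields $\mathcal G$ created so far. These objects are defined whether or not an abort occurs.

At level $r$ we have a conditional pool of size $N_r\ge1$ for a majorant $Q$ of length $t$. Let $F^Q$ be the distribution function of income under $\lambda Q$, and let $\hat F$ be its empirical counterpart from this pool. Then $0\le F_t-F^Q\le\|\lambda Q-\lambda P^t\|$. Put $\varepsilon=\sqrt{\log(2/\beta)/(2N_r)}$. Define $\underline F_{\kappa,r}=(\hat F-\varepsilon)^+$ if no operation has aborted, and $\underline F_{\kappa,r}=0$ otherwise. This function uses no fictitious entries.

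By (\ref{eq:dkw}), applied conditionally, $\sup_y|\hat F-F^Q|\le\varepsilon$ outside an event of probability $\beta$. Hence, under $\mathbf{B1}$--$\mathbf{B2}$ alone,
\begin{equation}\label{eq:valid}
\Prob(\underline F_{\kappa,r}\le F_t)\ge1-\beta .
\end{equation}

Now suppose that $\mathbf{B3}$ holds with constant $\kappa$. Every length used is at most $t$. By part b), an operation whose inputs have defects at most $1/K_j$ does not abort and gives a defect at most $\Gamma/K_j=1/K_{j+1}$, except with conditional probability $Ne^{-\ell}\le\beta/(2r)$. There are at most $2r$ operations. So, with probability at least $1-2\beta$,
\begin{equation}\label{eq:half}
\sup_y(F_t-\underline F_{\kappa,r})\le2\varepsilon+\frac1{K_r}\le\sqrt{\frac{8(256MD)^r\log(2/\beta)}N}+\frac{32MW\Gamma^r}N .
\end{equation}
If $K_r=0$, the last expression exceeds one, so it is an upper bound in that case too. For an absolute constant $C'$,
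\[
(256MD)^r\le(2\kappa)^{C'r^2}t,\qquad MW\Gamma^r=768\cdot6^rD^{2r+4}M^{r+6}\ell\le(2\kappa)^{C'r^2}t^{1+6/r}\ell .
\]
Moreover $\log(2/\beta)\le C'(\kappa+r)\log(2/\alpha)$ and $\ell\le C'(\kappa+r)\log(2N/\alpha)$.

\medskip
{\em Conclusion of the proof.} Let $\underline F=\max_{\kappa,r}\underline F_{\kappa,r}$. Only finitely many pairs $(\kappa,r)$ have $K_r\ge1$. The construction uses only the order of the incomes, and the chain $-Y_h$ inherits monotonicity and overlap. Applying the construction to $-Y_h$ gives a lower bound $\underline F^-$ for the distribution function of $-Y_h(t)$. We set $\overline F(y)=1-\lim_{x\uparrow-y}\underline F^-(x)$.

Summing the failure probabilities in (\ref{eq:valid}) over $\kappa$, $r$ and the two sides gives at most $\alpha/2$. This proves i).

For ii), apply (\ref{eq:half}) on both sides, with the integer $\lceil\kappa\rceil$ and with the $r$ that attains the minimum in (\ref{eq:width}). The additional failure probability is at most $4\beta\le\alpha/4$, and the estimates after (\ref{eq:half}) give (\ref{eq:width}).

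For iii), take $r=\lceil24/\eta\rceil$. If $t\le N^{1-\eta}$, then $t^{1+6/r}/N\le N^{-\eta/4}\sqrt{t/N}$, and the factor $N^{-\eta/4}$ absorbs the logarithm. For the last assertion take $r=\lceil(\log N)^{1/3}\rceil$. For $t\le N$ and $N\ge3$, both $(2\kappa)^{Cr^2}$ and $t^{6/r}$ are then at most $\exp\{C''(\kappa)(\log N)^{2/3}\}$, and any $C(\kappa)>2C''(\kappa)$ works. \hfill$\square$

\bigskip
\noindent{\em Proof of Proposition \ref{prop:lower}}

{\em i)} We use Le Cam's two-point method. Let the three classes have incomes $0$, $y_p$ and $2y_p$. Take $\lambda=(\frac13,\frac13,\frac13)$, $\pi=(\frac12,\frac13,\frac16)$ and
\[
P_\theta(x,\cdot)=(1-\theta)\delta_x+\theta\pi .
\]
This kernel is monotone. It is the one-period kernel of the ergodic continuous-time chain that is redrawn from $\pi$ at rate $-\log(1-\theta)$. Every $\lambda P_\theta^s$ is a mixture of $\lambda$ and $\pi$, so $\mathbf{B3}$ holds with $\kappa=3/2$.

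At wave $t$ the class shares are $(\frac13+v,\frac13,\frac13-v)$, where $v=(1-(1-\theta)^t)/6$. Hence
\[
\mathbb H=\frac23+v,\qquad \mathbb I=\mathbb G=1-\frac1{3\mathbb H},\qquad \mathbb S=\mathbb H-\frac1{9\mathbb H}.
\]
Each index has derivative at least $1/3$ in $v$, and $\mathbb H(1-\mathbb I)=1/3$.

Let $\epsilon=\frac14\min\{1,\sqrt{t/N}\}$, $\theta_0=1/(4t)$ and $\theta_1=(1+\epsilon)\theta_0$. On $[\theta_0,\theta_1]$ we have $dv/d\theta\ge t/12$. So each index differs by at least $\epsilon/144$ between the two models.

Revealing whether a household was redrawn can only increase the Kullback--Leibler divergence. The divergence between the two laws of the data is therefore at most
\[
N\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac{N\epsilon^2}{3t}\le\frac1{48}.
\]
By Pinsker's inequality, their total variation distance is below $1/8$. In either model, the interval then contains both values of the index with probability at least $1-3/8>1/2$.

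\medskip
{\em ii)} The argument hides a fine random partition, in the spirit of \citet{robins1997}. Rescale incomes so that $y_p=1$, and let $\lambda$ be uniform on $(0,3]$. Cut $(1,2]$ into $m=3N^2$ pairs of intervals of equal length. A vector $\sigma\in\{-1,1\}^m$ selects one interval from each pair, and we call their union $V_\sigma$. The next income is uniform
\[
\text{on }(0,1]\cup(2,3]\text{ from }(0,1],\qquad \text{on }(0,1]\text{ from }V_\sigma,\qquad \text{on }(2,3]\text{ from }V_{-\sigma}.
\]
From $(2,3]$ it is uniform on $V_\sigma$ in a first family of models, and on $V_{-\sigma}$ in a second family. In both families $\lambda P\le2\lambda$ and $\lambda P^2\le2\lambda$. The value of $\mathbb H_\infty(2)$ is $1/2$ in the first family and $1/6$ in the second.

At most one of the two observed incomes of a household lies in $(1,2]$. For each household, record the thirds of $(0,3]$ that contain its two incomes and, if applicable, the pair it visits. The law of these records depends neither on $\sigma$ nor on the family. With probability at least $1-N^2/m=2/3$, no pair is visited twice.

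Now draw $\sigma$ uniformly. Given records with no repeated pair, all the incomes are independent and uniform on their recorded third or pair, in both families. The two mixtures are therefore within total variation distance $1/3$. No number is at distance less than $1/6$ from both $1/2$ and $1/6$, so the two mixture error probabilities add up to at least $2/3$. Some model then has error probability at least $1/3$. \hfill$\square$

\bigskip
\noindent{\em Proof of Proposition \ref{prop:class}}

{\em Case $K\le\sqrt N$.} Consider the $K-1$ intervals between the midpoints of consecutive classes. Let $P$ send each income in such an interval to a uniform point of its lower half, and leave all other incomes fixed. This kernel is monotone. For $s\ge1$ we have $\lambda P^s=\lambda P\le2\lambda$, and $\mathbb H_\infty(t)=\frac12+\frac1{2K}$.

A household in class $a\ge2$ moves to class $a-1$ if it starts in the lower half of its class, and otherwise stays in class $a$. By (\ref{eq:bern}), with probability at least $1-4\sqrt Ne^{-\sqrt N/24}$ every half-class initially contains between $N/(4K)$ and $3N/(4K)$ households. This probability exceeds $1/2$ when $t_0$ is large.

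On this event the estimated chain never moves up, and from each class $a\ge2$ it moves down with probability at least $1/4$. Let $Z\sim\mathrm{Bin}(t,1/4)$. Then
\[
\hat{\mathbb H}_K(t)\ge\frac12+\frac1K\sum_{j=1}^{K/2}\Prob(Z\ge j)=\frac12+\frac1K\,\Ex\min\{Z,K/2\}.
\]
For large $t_0$ we have $\Prob(Z\ge t/8)\ge3/4$ and $\min\{t/8,K/2\}\ge1$. Hence
\[
\hat{\mathbb H}_K(t)-\mathbb H_\infty(t)\ge\frac1{4K}\min\Big\{\frac t8,\frac K2\Big\}\ge\frac1{32}\min\Big\{1,\frac t{\sqrt N}\Big\}.
\]

{\em Case $K>\sqrt N$.} Let $P$ redraw every income uniformly on $(0,1/2]$ with probability $1/t$, and otherwise leave it fixed. Again $\mathbf{B2}$ holds, and so does $\mathbf{B3}$ with $\kappa=2$.

Condition on the initial class counts $n_a$. For $a>K/2$, let $\xi_a$ be $t$ times the observed frequency of exit from class $a$, with $\xi_a=0$ if $n_a=0$. These variables are independent. With $\phi(\xi)=(1-\xi/t)^t$,
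\[
\mathbb H_\infty(t)-\hat{\mathbb H}_K(t)=\frac1K\sum_{a>K/2}\big(\phi(\xi_a)-\phi(1)\big).
\]
Put $w_a=\min\{1,t/n_a\}$, with $w_a=1$ if $n_a=0$. On $[0,t]$ the function $\phi$ is $1$-Lipschitz with values in $[0,1]$, so the $a$th term has variance at most $w_a$. We show that its mean is at least $w_a/(80e)$.

This is clear if $n_a=0$. Otherwise $\Ex\xi_a=1$. Since $\phi$ is convex and $\phi''\ge1/e$ on $[0,1]$, the mean is at least $\Ex[((1-\xi_a)^+)^2]/(2e)$. If $n_a\le t$, then $\Prob(\xi_a=0)\ge1/4$, which suffices. If $n_a>t$, let $X$ be the centred number of exits. Its variance satisfies $s^2\ge n_a/(2t)\ge1/2$, and $\Ex X^4\le3s^4+s^2\le5s^4$. H\"older's inequality gives $\Ex|X|\ge s/\sqrt5$. Therefore
\[
\Ex\big[((1-\xi_a)^+)^2\big]\ge\Big(\frac t{2n_a}\Ex|X|\Big)^2\ge\frac t{40n_a},
\]
as required.

Finally, $w_a\ge t/(t+n_a)$ and $\sum_an_a\le N$. By Jensen's inequality,
\[
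\sum_{a>K/2}w_a\ge\frac K2\cdot\frac t{t+2N/K}\ge\frac K6\min\Big\{1,\frac t{\sqrt N}\Big\}\ge\frac16\min\{\sqrt N,t\}.
\]
For large $t_0$, Chebyshev's inequality shows that $\sum_{a>K/2}(\phi(\xi_a)-\phi(1))\ge\sum_{a>K/2}w_a/(160e)$ with conditional probability at least $1/2$. On that event the forecast error is at least $\min\{1,t/\sqrt N\}/(960e)$. \hfill$\square$

\end{document}
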